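# The Price of a Universal Unbiased Representation under Rényi Maximal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representation learning aims at one encoding of the data that is unbiased with respect to a sensitive attribute $S$ and still serves tasks unknown at encoding time. This paper determines how far this is possible when bias is measured by the Hirschfeld-Gebelein-Rényi (HGR) maximal correlation. Let $\sigma_1\ge\sigma_2\ge\dots$ be the non-linear canonical correlations between the features and $S$. We construct one representation with HGR at most $\varepsilon$ that keeps, on every task with $k$ outputs, a fraction $\Omega(1/N_k)$ of the gain over chance of the best equally fair predictor designed for that task, where

$$N_k=\min\Big\{\sqrt k\,\inf_{m\ge1}\Big(\sqrt m+\frac{\sigma_m}{\varepsilon}\Big),\ \inf_{m\ge1}\Big(m+\frac{\sigma_m}{\varepsilon}\Big)\Big\}.$$

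The distribution is arbitrary, $S$ may be continuous and multidimensional, and the encoder does not observe $S$. For every spectrum there is a distribution on which the bound is tight: up to a constant for each fixed $k$ and for unrestricted outputs, and up to a factor $\log k$ in general. For Gaussian data, the optimal loss factor on binary tasks is $\Theta(\sqrt{\log(1/\varepsilon)})$.

## 1 Introduction

Bias can be removed from a model at two places. Prediction retreatment constrains the output of one predictor. Fair representation constrains a latent variable $Z$, so that every predictor built on $Z$ inherits the constraint. Grari, El Hajouji, Lamprier and Detyniecki [1] compare these two families. They advocate the second, with the HGR coefficient between a multidimensional $Z$ and a continuous $S$ as the penalty.

For one known task and unrestricted models, the two families have the same optimum, since the best fair prediction is itself a fair representation. The difference appears when $Z$ is reused, which is the original purpose of fair representations [2, 3]. Two predictions can each be independent of $S$ and jointly reveal it. A shared representation must therefore give something up against predictors retreated one task at a time. We call the worst ratio between the two gains the *price* of the representation.

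The HGR adversary of [1] searches for the most correlated pair of transformations of its two inputs. It turns out that the price is governed by the whole sequence of such correlations between $X$ and $S$. The contributions are as follows.

- For every distribution and tolerance, we construct one encoder whose price is $O(N_k)$, simultaneously for all $k$ (Theorem 1).
- We prove lower bounds of the same order, up to $\log k$, for every possible spectrum and for Gaussian models (Theorems 2 and 3).
- The main tool is an encoder that removes $d$ arbitrary features exactly, in conditional mean, and loses only a factor $O(\sqrt{kd})$ on every task with $k$ outputs (Lemma 1). It assumes nothing beyond integrability and loses no logarithm in $d$.

All results concern the population problem, in which the law of $(X,S)$ is known.

## 2 Related Work

HGR penalties for continuous attributes were applied to predictions in [4, 5] and to representations in [1]. The same coefficient serves as a privacy constraint in [6]. The canonical correlations are studied in privacy under the name of principal inertia components [7].

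For a given task, the trade-off between accuracy and invariance is studied in [8, 9]. Agarwal and Deshpande [10] construct a randomized fair representation that matches the best fair classifier for that task. For unknown tasks, Pouget et al. [11] show empirically that representations fitted to a proxy task transfer poorly. Lechner et al. [12] prove impossibility results under a shift of the feature law, and for equalized odds. Neither of those obstructions applies to demographic parity under a fixed law.

Three works are closest to our question. Strack and Yang [13] describe the signals that are independent of a protected variable. Ercan [14] characterizes when one such signal is optimal for all decision problems. For encoders that see $(X,S)$ and conditionally atomless features, this happens only if $X$ and $S$ are already independent. Zhang [15] computes a competitive ratio for unknown utilities under local differential privacy, which is exponentially small in the number of states. His constraint and baseline differ from ours. These works do not give an approximation ratio under an HGR constraint.

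Several ingredients are borrowed. We use Lewis's change of density [16], with the contraction and monotonicity arguments of Cohen and Peng [17]. An encoder is specified by splitting the prior into posteriors, as in Bayesian persuasion [18]. The splitting is a measure-valued martingale, in the spirit of stochastic localization [19, 20]. The factor $\sqrt d$ parallels the Kadets–Snobar bound on linear projections [21], but an encoder must also preserve positivity.

## 3 Problem Statement

All spaces are standard Borel, and $\mu$ is the law of the features $X$. An *encoder* or a *predictor* is a Markov kernel applied to $X$. It has no access to $S$ unless $S$ is part of $X$. A *head* is a Markov kernel applied to the representation $Z$. A variable $Z$ is *$\varepsilon$-fair* if $HGR(Z,S)\le\varepsilon$. The case $\varepsilon=0$ is demographic parity.

### 3.1 Metrics for Dependence

Let $L^2_0(S)$ be the space of centered square-integrable functions of $S$. Optimizing out one of the two transformations in the definition of HGR gives [22]

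$$HGR(Z,S)=\sup\big\{\|E[g(S)\mid Z]\|_2:\ g\in L^2_0(S),\ \|g\|_2\le1\big\}.\tag{1}$$

In particular, every head on an $\varepsilon$-fair representation is $\varepsilon$-fair. Write $Tg(x)=E[g(S)\mid X=x]$.

**Definition 3.1 (HGR spectrum).** For $m\ge1$,

$$\sigma_m=\inf_{H\subset L^2_0(S),\ \dim H<m}\ \sup\big\{\|Tg\|_2:\ g\in L^2_0(S),\ g\perp H,\ \|g\|_2\le1\big\}.$$

Thus $\sigma_1=HGR(X,S)$. When $T$ is compact these are its singular values, but compactness is not assumed. With the convention $0/0=0$, set

$$D_\beta=\inf_{m\ge1}\Big(m^\beta+\frac{\sigma_m}{\varepsilon}\Big),\qquad N_k=\min\{\sqrt k\,D_{1/2},\,D_1\},\qquad N_\infty=D_1 .$$

### 3.2 Metrics for Utility

A *task* consists of a target $Y$ jointly distributed with $(X,S)$, an output space, and a bounded measurable loss $\mathcal L$. The *gain* of a prediction $\widehat Y$ is

$$G(\widehat Y)=E\,\mathcal L(\widehat Y',Y)-E\,\mathcal L(\widehat Y,Y),$$

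where $\widehat Y'$ is an independent copy of $\widehat Y$. For $k$ equally likely classes, this is the accuracy minus $1/k$. For any binary target under the 0-1 loss, it is a fixed multiple of the balanced accuracy minus $1/2$. For the squared loss, it is $2\,\mathrm{Cov}(\widehat Y,Y)$.

Put $f_a(x)=E\,\mathcal L(a,Y)-E[\mathcal L(a,Y)\mid X=x]$. A predictor $\kappa$ then has gain

$$G(\kappa)=\iint f_a(x)\,\kappa(x,da)\,\mu(dx),\qquad\text{with }\int f_a\,d\mu=0\text{ for every }a.\tag{2}$$

**Definition 3.2 (price).** For an $\varepsilon$-fair representation $Z$, let $\mathrm{Price}_k(Z)$ be the least $P\in[1,\infty]$ such that every task with at most $k$ outputs satisfies

$$\sup_{\text{heads on }Z}G\ \ge\ \frac1P\ \sup_{\varepsilon\text{-fair predictors}}G .$$

For $k=\infty$, all output spaces are allowed.

## 4 Theoretical Properties

The encoders are described in Section 5, and the proofs are in the Appendix.

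### 4.1 One representation for all tasks

We separate the question into two parts: removing finitely many features, and reducing an HGR constraint to that case.

Let $v\in L^1(\mu;\mathbb R^d)$, $d\ge1$, be centered, with linearly independent coordinates. Call a predictor $\kappa$ *balanced* if $\int v(x)\kappa(x,\cdot)\,\mu(dx)=0$. For a given task, let $G_v^*$ be the supremum of the gain over balanced predictors. The encoders in the next two lemmas depend only on $\mu$, $v$ and $n$.

**Lemma 1 (path encoder).** *For every integer $n\ge d$ there is a representation $Z$ with*

$$E[v(X)\mid Z]=0,\qquad HGR(Z,X)\le n^{-1/2},$$

*such that every task with $k<\infty$ outputs has a head with gain at least $10^{-5}\,G_v^*/\sqrt{kn}$.*

**Lemma 2 (single-record encoder).** *For every integer $n\ge\max(d,4)$ there is a representation $Z$ with*

$$E[v(X)\mid Z]=0,\qquad HGR(Z,X)\le 2/n,$$

*such that, for every task, the supremum of the gain over heads is at least $G_v^*/(3n)$.*

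The bounds on $HGR(Z,X)$ damp all the directions that are not removed. A difficulty remains: an $\varepsilon$-fair competitor is not balanced, and all of its gain may come from its permitted bias. The third lemma handles this.

**Lemma 3 (reduction).** *Let $\varepsilon>0$ and $m\ge1$. There are a variable $X'$ encoded from $X$ and a centered $\mathbb R^m$-valued function $v(X')$ with linearly independent coordinates such that:*

*(a) every $Z$ encoded from $X'$ with $E[v(X')\mid Z]=0$ satisfies*
$$HGR(Z,S)\le(\sigma_m+\varepsilon\sqrt m)\,HGR(Z,X');$$

*(b) for every task and every $\varepsilon$-fair predictor $\kappa$ on $X$, some balanced predictor on $X'$ has gain $G(\kappa)/2$.*

Together, the three lemmas give the main result.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every law of $(X,S)$ and every $\varepsilon\ge0$, there is an $\varepsilon$-fair representation $Z$ such that*

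$$\mathrm{Price}_k(Z)\le C\,N_k\qquad\text{for all }2\le k\le\infty .$$

The proof gives $\min\{10^6\sqrt k\,D_{1/2},\ 60\,D_1\}$. We have not tried to optimize these constants.

### 4.2 Optimality

**Theorem 2.** *Let $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ be any sequence. There is a law with this spectrum, with $X$ uniform on $[0,1)^2$ and $S$ uniform on $[0,1)$, such that for every $\varepsilon\ge0$, every $\varepsilon$-fair $Z$ satisfies*

$$\mathrm{Price}_k(Z)\ge\frac{N_k}{40\log k}\quad(2\le k<\infty),\qquad \mathrm{Price}_\infty(Z)\ge\frac{N_\infty}{16}.$$

The same orders occur in the Gaussian model.

**Theorem 3.** *Let $(X,S)$ be jointly Gaussian, with $S$ scalar, $X$ non-degenerate of dimension at least two, and $HGR(X,S)=\rho\in(0,1)$. Let $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. Up to constants depending only on $\rho$, we have $N_k\asymp\min\{\sqrt{kL},L\}$, and every $\varepsilon$-fair $Z$ satisfies*

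$$\mathrm{Price}_k(Z)\gtrsim N_k/\log k\quad(2\le k<\infty),\qquad \mathrm{Price}_\infty(Z)\gtrsim L .$$

In both theorems, the hard tasks are classification problems with equally likely classes and the 0-1 loss. The competing predictors are exactly independent of $S$.

### 4.3 Comparison with simple encoders

Randomized response [23] releases $X$ with probability $t$ and an independent copy otherwise. It multiplies both the HGR coefficient and the gain of each predictor by $t$; a similar mixing argument appears in [24]. Its price is thus at most $\max(1,\sigma_1/\varepsilon)$, which corresponds to the term $m=1$ in $D_1$. For binary tasks in the Gaussian model, Theorem 1 replaces $1/\varepsilon$ by $\sqrt{\log(1/\varepsilon)}$.

The encoders trained in [1] are deterministic. Such encoders cannot serve all tasks.

**Proposition 1.** *If $0<\varepsilon<\sigma_1$, every deterministic $\varepsilon$-fair encoder has $\mathrm{Price}_2=\infty$.*

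## 5 Method

Fix $v$ and $n\ge d$. Let $h$ be a weight function with $0<\inf h\le\sup h<\infty$. Lemma 4 in the Appendix provides a positive definite matrix $Q_h$ such that

$$p_h=\max\{n,\ |Q_h^{-1/2}hv|\},\qquad w_h=\frac{Q_h^{-1/2}hv}{p_h}\tag{3}$$

satisfy

$$|w_h|\le1,\qquad\int p_h\,w_hw_h^{\top}d\mu=I,\qquad\int p_h\,d\mu\le2n.\tag{4}$$

The function $p_h$ is a Lewis density with a floor at $n$. It gives more weight to records that are influential for $v$.

**The single-record encoder.** With $p=p_1$, $w=w_1$ and $\lambda=(1+\int p\,d\mu)^{-1}$, use the kernel

$$K(x,dz)=\lambda\Big[\delta_x(dz)+p(z)\big(1-\langle w(x),w(z)\rangle\big)\mu(dz)\Big].\tag{5}$$

It releases either the true record or a decoy tilted in the opposite direction.

**The path encoder.** Here $Z$ is a sequence of up to $n$ records, which may include the true one. A head lets these records vote. One vote among $n$ has influence of order $n^{-1/2}$, which explains the square root. The difficulty is to keep the posterior mean of $v$ exactly zero without making the posterior negative. We do this by recomputing (3) after every draw.

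We first define a reference process, with law $\mathbb P$ and expectation $\mathbb E$. Put $\alpha=1/32$ and $h_0=1$. At step $t=1,\dots,n$, write $h=h_{t-1}$, $p=p_h$ and $w=w_h$, and proceed as follows.

1. Draw $z_t$ from the sub-probability measure $\pi_t=p\mu/(2n)$. With the remaining probability, $z_t$ is a blank symbol, at which all functions are set to zero.
2. Independently draw $\tau_t$ uniformly from $\{0,2\}$.
3. Set $h_t=h\,(1+\Delta_t)$, where
$$\Delta_t(x)=-\alpha\Big(\big\langle w(z_t)-\tau_t\pi_t(w),\,w(x)\big\rangle+\frac{\tau_t}{2n}\Big).\tag{6}$$

Here $\pi_t(F)$ denotes $\int F\,d\pi_t$. Since $|\Delta_t|\le4\alpha=1/8$, each $h_t$ is an admissible weight. Define the positive measures

$$\nu_t=h_t\,\mu+\alpha\sum_{s\le t,\ z_s\text{ not blank}}\frac{h_{s-1}(z_s)}{p_{h_{s-1}}(z_s)}\,\delta_{z_s}.\tag{7}$$

We will show that $\mathbb E\nu_n=\mu$. The representation is $Z=(z_t,\tau_t)_{t\le n}$, coupled to $X$ through the joint law

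$$\mathbb P(dZ)\ \tfrac12(\mu+\nu_n)(dx).\tag{8}$$

Appendix A.2 gives a sampler for $Z$ given $X=x$.

## 6 Examples

The following orders come directly from the definition of $D_\beta$.

| Spectrum | $N_2$ (binary tasks) | $N_\infty$ (all tasks) |
|---|---|---|
| $r\ge1$ non-zero values, $\varepsilon=0$ | $\sqrt r$ | $r$ |
| $\sigma_m=\rho^m$ | $\sqrt{\log(1/\varepsilon)}$ | $\log(1/\varepsilon)$ |
| $\sigma_m=m^{-a}$ | $\varepsilon^{-1/(2a+1)}$ | $\varepsilon^{-1/(a+1)}$ |
| $\sigma_m=1$ | $1/\varepsilon$ | $1/\varepsilon$ |

The last row occurs when a continuous $S$ can be read exactly from $X$, like the color of an image.

**Synthetic scenario.** Consider the toy model of [1], with its label independent of $S$. There $X$ can be generated from independent noise and $U=\theta+\xi$, where $\theta=3\sin S$ and $\xi$ is standard normal.

Since $E\theta=0$, Jensen's inequality shows that the density of $U$ is at least $e^{-9/2}$ times the standard normal density. Expanding $e^{\theta u-\theta^2/2}$ in Hermite polynomials then gives

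$$\|Tg\|_2^2\le\|E[g(S)\mid U]\|_2^2\le e^{9/2}\sum_{i\ge1}\frac{(E[g(S)\theta^i])^2}{i!}.$$

Taking $g$ orthogonal to $\theta,\dots,\theta^{m-1}$ yields $\sigma_m\le e^7\,3^m/\sqrt{m!}$. As $\varepsilon\to0$, one representation therefore serves all binary tasks on these features at price $O\big(\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}\big)$.

## 7 Conclusion

The worst-case cost of sharing one HGR-fair representation among all tasks is determined by the canonical correlations between the features and the attribute. It is polylogarithmic in $1/\varepsilon$ when these decay geometrically. Two questions remain open: the factor $\log k$ for intermediate numbers of classes, and the number of samples needed to learn the encoder.

## 8 Broader Impact

The results tell a data holder what can be guaranteed to future users of a debiased release. The guarantee is statistical and concerns groups. The encoders release actual records among decoys, so they should not be treated as anonymization. They also make each decision depend on random draws, which may be unacceptable in high-stakes applications.

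## References

[1] V. Grari, O. El Hajouji, S. Lamprier, M. Detyniecki. Learning unbiased representations via Rényi minimization. arXiv:2009.03183, 2020.

[2] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, C. Dwork. Learning fair representations. ICML, 2013.

[3] D. Madras, E. Creager, T. Pitassi, R. Zemel. Learning adversarially fair and transferable representations. ICML, 2018.

[4] J. Mary, C. Calauzènes, N. El Karoui. Fairness-aware learning for continuous attributes and treatments. ICML, 2019.

[5] V. Grari, B. Ruf, S. Lamprier, M. Detyniecki. Fairness-aware neural Rényi minimization for continuous features. arXiv:1911.04929, 2019.

[6] S. Asoodeh, F. Alajaji, T. Linder. On maximal correlation, mutual information and data privacy. CWIT, 2015.

[7] F. Calmon et al. Principal inertia components and applications. IEEE Trans. Inf. Theory, 2017.

[8] D. McNamara, C. S. Ong, R. Williamson. Provably fair representations. arXiv:1710.04394, 2017.

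[9] H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. JMLR, 2022.

[10] S. Agarwal, A. Deshpande. On the power of randomization in fair classification and representation. arXiv:2406.03142.

[11] A. Pouget et al. Back to the drawing board for fair representation learning. arXiv:2405.18161, 2024.

[12] T. Lechner, S. Ben-David, S. Agarwal, N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

[13] P. Strack, K. H. Yang. Privacy-preserving signals. Econometrica, 2024.

[14] E. Ercan. Vector balancing in convex order, Section 29. arXiv:2609.38228, 2026.

[15] Z. Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

[16] D. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[17] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

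[18] E. Kamenica, M. Gentzkow. Bayesian persuasion. Amer. Econ. Rev., 2011.

[19] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[20] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

[21] M. Kadets, M. Snobar. Some functionals over a compact Minkowski space. Math. Notes, 1971.

[22] A. Rényi. On measures of dependence. Acta Math. Acad. Sci. Hungar., 1959.

[23] S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. JASA, 1965.

[24] D. Matsui Smola, A. Smola. The Pokémon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

[25] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Chapter 2. Oxford, 2013.

## Appendix

### A.1 Proofs

#### A.1.1 Change of density

**Lemma 4.** *For every weight $h$ there is a positive definite $Q_h$ such that (3) satisfies (4). Moreover, there is a function $\bar p\ge0$, independent of $h$, with $\int\bar p\,d\mu\le2n$ and*

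$$\int p_h\,h^{-q}\,d\mu\le\int\bar p\,h^{-q}\,d\mu\qquad\text{for all }q>0.\tag{9}$$

*Proof.* On positive definite matrices, define

$$F_h(Q)=\int\frac{h^2\,vv^\top}{\max\{n,\ h|Q^{-1/2}v|\}}\,d\mu .$$

This is finite because $v$ is integrable. It is positive definite because the coordinates of $v$ are linearly independent. It is non-decreasing in both $Q$ and $h$, and $F_h(cQ)\preceq\sqrt c\,F_h(Q)$ for $c\ge1$.

Hence $F_h$ is a $\frac12$-contraction for the Thompson metric $\min\{\log c: c^{-1}Q\preceq Q'\preceq cQ\}$, which is complete. Let $Q_h$ be its unique fixed point. As the limit of the iterates started from $I$, the matrix $Q_h$ is non-decreasing in $h$. It is also measurable in any parameter on which $h$ depends measurably.

The fixed-point equation is the middle identity of (4), and $|w_h|\le1$ by definition. Put

$$\ell_h=p_h|w_h|^2=\frac{u^2}{\max(n,u)},\qquad u=|Q_h^{-1/2}hv| .$$

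Then $\ell_h$ is increasing in $u$, $\int\ell_h\,d\mu=d$, and $p_h\le n+\ell_h$. This proves (4). For a constant weight $s$ we have $Q_s=s^2Q_1$, so $\ell_s=\ell_1$.

Fix $s>0$, and let $B=\{h\le s\}$ and $h'=\min(h,s)$. On $B$ we have $h'=h$ and $Q_{h'}\preceq Q_h$, so $\ell_h\le\ell_{h'}$. Off $B$ we have $h'=s$ and $Q_{h'}\preceq Q_s$, so $\ell_{h'}\ge\ell_1$. Therefore

$$\int_B\ell_h\,d\mu\le d-\int_{B^c}\ell_{h'}\,d\mu\le\int_B\ell_1\,d\mu .$$

Integrating over the level sets of $h^{-q}$ gives $\int\ell_hh^{-q}d\mu\le\int\ell_1h^{-q}d\mu$. Take $\bar p=n+\ell_1$. ∎

We record a consequence of (4). For $\varphi\in L^2(\mu)$ and $\eta=\int\varphi\,w_h\,d\mu$,

$$\int\frac{(\varphi-p_h\langle\eta,w_h\rangle)^2}{p_h}\,d\mu=\int\frac{\varphi^2}{p_h}\,d\mu-|\eta|^2\le\frac{\|\varphi\|_2^2}{n}.\tag{10}$$

#### A.1.2 Proof of Lemma 1

Let $\mathbb E_t$ denote expectation given the first $t-1$ steps. At step $t$, write $h=h_{t-1}$ and $(p,w,Q)=(p_h,w_h,Q_h)$. For a function $F$, put

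$$I_t(F)=F(z_t)-\tau_t\,\pi_t(F).$$

Since $\mathbb E\tau_t=1$ and $\mathbb E\tau_t^2=2$, any $F,F'$ determined by the past satisfy

$$\mathbb E_tI_t(F)=0,\qquad\mathbb E_t\big[I_t(F)I_t(F')\big]=\pi_t(FF'),\tag{11}$$

provided $F$, $F'$ and $FF'$ are $\pi_t$-integrable.

**Step 1: moments of the weights.** By (4), (6) and (11), for every $x$,

$$\mathbb E_t\Delta_t(x)=-\frac{\alpha}{2n},\qquad\mathbb E_t\Delta_t(x)^2\le2\alpha^2\Big(\frac{|w(x)|^2}{2n}+\frac1{2n^2}\Big)\le\frac{2\alpha^2}{n}.$$

Thus $\mathbb E_t(1+\Delta_t)^2\le1$. For $|u|\le1/8$, Taylor's formula gives $(1+u)^{-6}\le1-6u+64u^2$. Hence

$$\mathbb E_t(1+\Delta_t)^{-6}\le1+\frac{3\alpha+128\alpha^2}{n}=1+\frac7{32n}.$$

It follows that $\mathbb Eh_t(x)^2\le1$ and $\mathbb Eh_t(x)^{-6}\le2$ for all $t\le n$. By Hölder's inequality, for all $x,x'$,

$$\mathbb E\,h_t(x)^{-2}\le2,\qquad\mathbb E\big[h_t(x)\,h_t(x')^{-3}\big]\le2.\tag{12}$$

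**Step 2: the martingale.** For $f\in L^1(\mu)$, define

$$R_tf=\frac{hf}{p}-\langle\eta_t(f),w\rangle,\qquad\eta_t(f)=\int hfw\,d\mu .$$

Substituting (6) into (7) gives

$$\nu_t(f)-\nu_{t-1}(f)=\alpha\,I_t(R_tf).\tag{13}$$

So $\nu_t(f)$ is a martingale and $\mathbb E\nu_n=\mu$. Consequently (8) is a probability law whose $X$-marginal is $\mu$, and it defines an encoder. For centered $f$,

$$E[f(X)\mid Z]=\frac{\nu_n(f)}{1+\nu_n(1)} .$$

By (3) and (4), $hv/p=Q^{1/2}w$ and $\int hv\,w^\top d\mu=Q^{1/2}$. Hence $R_t$ annihilates each coordinate of $v$. This gives $\nu_n(v)=0$, and so $E[v(X)\mid Z]=0$.

For centered $f\in L^2(\mu)$, inequality (10) with $\varphi=hf$ and Step 1 give $\mathbb E\,\pi_t((R_tf)^2)\le\|f\|_2^2/(2n^2)$. By (11) and (13),

$$\|E[f(X)\mid Z]\|_2^2=\frac12\,\mathbb E\frac{\nu_n(f)^2}{1+\nu_n(1)}\le\frac12\,\mathbb E\,\nu_n(f)^2\le\frac{\alpha^2\|f\|_2^2}{4n}.$$

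Thus $HGR(Z,X)\le n^{-1/2}$.

**Step 3: a voting rule.** Let $\kappa=(\kappa_1,\dots,\kappa_k)$ be a balanced predictor. Put

$$\gamma=\frac1{200\sqrt{kn}},\qquad u_{t,a}=\frac{\kappa_a}{h}\,\mathbf 1\{h>2\gamma\},\qquad V_a=\sum_{t=1}^n\mathbb E\,\pi_t(u_{t,a}^2).$$

By (9) and (12), $\sum_aV_a\le\sum_t\mathbb E\,\pi_t(h_{t-1}^{-2})\le2n$. Set $b_a=10\gamma\sqrt{V_a+n/k}$. By Cauchy–Schwarz, $\sum_ab_a\le10\gamma\sqrt{3kn}\le0.09$.

Define martingales by $M_{0,a}=b_a$ and

$$M_{t,a}=M_{t-1,a}+\gamma\,\chi_{t,a}\,I_t(u_{t,a}),$$

where $\chi_{t,a}$ is the indicator of the event

$$M_{t-1,a}\ge2\gamma\,\pi_t(u_{t,a})\quad\text{and}\quad\sum_{a'}M_{t-1,a'}\le\tfrac12 .$$

The first condition keeps $M_{t,a}\ge0$. The second keeps $\sum_aM_{t,a}\le1$, because $\gamma\sum_au_{t,a}\le1/2$.

By (11), $\mathrm{Var}(M_{t-1,a})\le\gamma^2V_a$. Also $\mathbb E[\pi_t(u_{t,a})^2]\le V_a$. The Markov and Chebyshev inequalities now give

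$$\mathbb P\Big(\sum_{a'}M_{t-1,a'}>\tfrac12\Big)\le0.18,\qquad\mathbb P\Big(M_{t-1,a}<\tfrac{b_a}2\Big)\le0.04,\qquad\mathbb P\Big(2\gamma\pi_t(u_{t,a})>\tfrac{b_a}2\Big)\le0.16 .$$

Hence $n_a:=\sum_t\mathbb E\chi_{t,a}\ge n/2$. Define

$$q_a(Z)=\frac{n}{2n_a}M_{n,a}.$$

These numbers are non-negative and sum to at most one. The head outputs $a$ with probability $q_a$, and gives the remaining probability to output $1$.

**Step 4: the vote reproduces $\kappa$.** Let $f\in L^1(\mu)$ be centered. Martingale increments at different times are orthogonal, and $M_{t,a}$ is bounded. So (11) and (13) give

$$\mathbb E[M_{n,a}\,\nu_n(f)]=\alpha\gamma\sum_t\mathbb E\big[\chi_{t,a}\,\pi_t(u_{t,a}R_tf)\big].\tag{14}$$

The factor $1/h$ in $u_{t,a}$ cancels the current weight:

$$2n\,\pi_t(u_{t,a}R_tf)=\int_{\{h>2\gamma\}}\kappa_a\big(f-\langle\eta_t(f),Q^{-1/2}v\rangle\big)\,d\mu .$$

Because $\kappa$ is balanced, the same integral over the whole space equals $\int\kappa_af\,d\mu$, which is not random. Let $e_{t,a}$ be the omitted integral over $\{h\le2\gamma\}$. Using $|Q^{-1/2}v|\le p/h$, $|\eta_t(f)|\le\int h|f|\,d\mu$ and (9),

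$$|e_{t,a}|\le4\gamma^2\Big(\int|f|h^{-2}d\mu+\int h|f|\,d\mu\int\bar p\,h^{-3}d\mu\Big).$$

By Fubini and (12),

$$\mathbb E|e_{t,a}|\le4\gamma^2(2+4n)\|f\|_1\le\frac{\|f\|_1}{1000k}.$$

Inserting this in (14) and using $n_a\ge n/2$, we obtain

$$\mathbb E[q_a\,\nu_n(f)]\ge\frac{\alpha\gamma}4\Big(\int\kappa_af\,d\mu-\frac{\|f\|_1}{500k}\Big).\tag{15}$$

**Step 5: absorbing the error.** Fix a task with functions $f_1,\dots,f_k$ as in (2). Constant heads have gain zero, so we may assume $G_v^*>0$.

Predictors form a weak-* compact convex subset of $L^\infty(\mu)^k$, and the balanced ones form a closed subset. So $G_v^*$ is attained by some $\kappa$, which we use in Step 3. The minimax theorem for a separately continuous bi-affine function, with one compact convex domain, gives

$$G_v^*=\max_{\kappa'}\ \inf_{\theta_1,\dots,\theta_k}\sum_a\int\kappa'_a\big(f_a-\langle\theta_a,v\rangle\big)d\mu=\inf_{\theta_1,\dots,\theta_k}\int\max_a\big(f_a-\langle\theta_a,v\rangle\big)d\mu .$$

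Choose the $\theta_a$ so that $\tilde f_a=f_a-\langle\theta_a,v\rangle$ and $\Phi=\max_a\tilde f_a$ satisfy $\int\Phi\,d\mu\le2G_v^*$. Each $\tilde f_a$ is centered, so $\|\Phi-\tilde f_a\|_1=\int\Phi\,d\mu$. Therefore $\|\tilde f_a-\tilde f_1\|_1\le4G_v^*$.

Since $\kappa$ is balanced, $\sum_a\int\kappa_a(\tilde f_a-\tilde f_1)\,d\mu=G_v^*$. By (8), $\nu_n(v)=0$ and (15), the gain of the head is

$$\frac12\sum_a\mathbb E\big[q_a\,\nu_n(\tilde f_a-\tilde f_1)\big]\ge\frac{\alpha\gamma}8\Big(1-\frac4{500}\Big)G_v^*\ge\frac{10^{-5}\,G_v^*}{\sqrt{kn}}.\qquad∎$$

#### A.1.3 Proof of Lemma 2

Since $|w|\le1$ and $pw=Q_1^{-1/2}v$ is centered, (5) is a Markov kernel. Also $1/(3n)\le\lambda\le1/n$.

For centered $\varphi$ and $\eta=\int\varphi w\,d\mu$,

$$\int\varphi(x)K(x,dz)\,\mu(dx)=\lambda\big(\varphi-p\langle\eta,w\rangle\big)(z)\,\mu(dz).$$

By (4), this vanishes when $\varphi$ is a coordinate of $pw$. Hence $E[v(X)\mid Z]=0$.

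Since $p\ge n$, (4) gives $\int ww^\top d\mu\preceq I/n$. Thus $|\int w\,d\mu|\le n^{-1/2}\le1/2$, and the density of $Z$ with respect to $\mu$ is at least $\lambda p/2$. By (10),

$$\|E[\varphi(X)\mid Z]\|_2^2\le\frac{2\lambda}n\|\varphi\|_2^2\le\frac2{n^2}\|\varphi\|_2^2 .$$

Finally, use a balanced $\kappa$ itself as the head. Given $X=x$, its output has law

$$\lambda\kappa(x,\cdot)+\lambda\int p(z)\kappa(z,\cdot)\,\mu(dz).$$

The second term does not depend on $x$. By (2), the gain is $\lambda G(\kappa)$. ∎

#### A.1.4 Proof of Lemma 3

By Definition 3.1, there are orthonormal $g_1,\dots,g_j\in L^2_0(S)$, with $j<m$, such that $\|Tg\|_2\le(\sigma_m+\varepsilon)\|g\|_2$ on their orthogonal complement. Put $g_i=0$ for $j<i\le m$.

Add $2m$ auxiliary symbols $(i,\pm)$ to the feature space. Let $X'=X$ with probability $1/2$. Otherwise let $X'$ be an independent uniform auxiliary symbol. With $e_i$ the standard basis of $\mathbb R^m$, define

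$$v(x)=(Tg_i(x))_{i\le m},\qquad v(i,\pm)=\pm\varepsilon m\,e_i .$$

Then $v(X')$ is centered, and its coordinates are linearly independent.

*(a)* Let $g\in L^2_0(S)$ have norm one. Put $\theta_i=E[g(S)g_i(S)]$ and $g^\perp=g-\sum_i\theta_ig_i$. The centered function

$$\varphi(X')=E[g(S)\mid X']-\langle\theta,v(X')\rangle$$

equals $Tg^\perp$ on the original space and $\mp\varepsilon m\theta_i$ at $(i,\pm)$. Thus

$$\|\varphi\|_2^2\le\tfrac12(\sigma_m+\varepsilon)^2\|g^\perp\|_2^2+\tfrac12\varepsilon^2m|\theta|^2\le(\sigma_m+\varepsilon\sqrt m)^2 .$$

Since $E[g(S)\mid Z]=E[\varphi(X')\mid Z]$, the claim follows from (1).

*(b)* Let $\widehat Y$ be the output of $\kappa$. Consider the signed measures

$$\omega_i(\cdot)=\int Tg_i(x)\,\kappa(x,\cdot)\,\mu(dx)=E\big[g_i(S)\mathbf 1\{\widehat Y\in\cdot\}\big].$$

Each has total mass zero and total variation $E|E[g_i(S)\mid\widehat Y]|\le\varepsilon$. Its positive and negative parts $\omega_i^\pm$ therefore have a common mass $c_i\le\varepsilon/2$. Fix an output $a_0$ and extend $\kappa$ by

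$$\kappa((i,\pm),\cdot)=\frac2\varepsilon\,\omega_i^\mp+\Big(1-\frac{2c_i}\varepsilon\Big)\delta_{a_0}.$$

The extension is balanced, because

$$E[v_i(X')\kappa(X',\cdot)]=\frac{\omega_i}2+\frac{\varepsilon m}{4m}\cdot\frac2\varepsilon(\omega_i^--\omega_i^+)=0 .$$

The auxiliary branch is independent of $Y$, so the gain is $G(\kappa)/2$. ∎

#### A.1.5 Proof of Theorem 1

Let $\varepsilon>0$. Apply Lemma 3 with an $m$ attaining $D_{1/2}$. Then apply Lemma 1 to $X'$ with $n=\lceil D_{1/2}^2\rceil\ge m$. The resulting $Z_1$ satisfies

$$HGR(Z_1,S)\le\frac{\sigma_m+\varepsilon\sqrt m}{D_{1/2}}=\varepsilon,\qquad\mathrm{Price}_k(Z_1)\le2\cdot10^5\sqrt{2k}\,D_{1/2}.$$

Next apply Lemma 3 with an $m$ attaining $D_1$, and Lemma 2 with $n=\lceil4D_1\rceil$. The resulting $Z_2$ is $\varepsilon$-fair, and $\mathrm{Price}_\infty(Z_2)\le6n\le30D_1$.

Now let $\varepsilon=0$. We may assume that some $\sigma_m$ vanishes, since otherwise $N_k=\infty$. Then $T$ has finite rank $d$ on $L^2_0(S)$, and $D_\beta=(d+1)^\beta$. If $d=0$, take $Z=X$. Otherwise let the coordinates of $v$ be a basis of the range of $T$. Every $0$-fair predictor is balanced, and $E[v(X)\mid Z]=0$ implies $HGR(Z,S)=0$. Lemma 1 with $n=d$ and Lemma 2 with $n=4d$ give $Z_1$ and $Z_2$ with the bounds above.

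In both cases, release $Z=(J,Z_J)$, where $J$ is independent and uniform on $\{1,2\}$. By (1), $Z$ is $\varepsilon$-fair. A head can use either branch and predict a constant on the other, which loses a factor of two. ∎

#### A.1.6 A family of hard tasks

**Lemma 5.** *Let $X_0$ and $W$ be functions of $X$, with $W$ uniform on $[0,1)$ and independent of $(X_0,S)$. Let $A_1,\dots,A_m$ be disjoint events of positive probability determined by $X_0$. For an $\varepsilon$-fair $Z$, put $r_i=P(A_i\mid Z)/P(A_i)$, and let $|r|_2$ and $|r|_\infty$ be the Euclidean and maximum norms of this vector. Then*

$$\frac1{\mathrm{Price}_k(Z)}\le\frac1m\Big(3\sqrt{\frac{\log k}k}\,E|r|_2+\log k\;E|r|_\infty\Big),\qquad\frac1{\mathrm{Price}_\infty(Z)}\le\frac2mE|r|_\infty .$$

*Proof.* For $b\in\mathbb Z_k^m$, let $L_b=\lfloor kW\rfloor+b_i \pmod k$ on $A_i$, and $L_b=\lfloor kW\rfloor$ elsewhere. Then $L_b$ is uniform and independent of $(X_0,S)$.

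Put $c=\min_iP(A_i)$. On $A_i$, let $Y=L_b$ with probability $c/P(A_i)$. In all other cases, let $Y$ be independent and uniform on $\mathbb Z_k$. Under the 0-1 loss, the exactly fair predictor $L_b$ has gain $cm(1-1/k)$.

Write $r_{i,l}=P(A_i,\lfloor kW\rfloor=l\mid Z)/P(A_i)$. The best head has gain $c\,E\max_aU_a$, where

$$U_a=\sum_i\big(r_{i,a-b_i}-r_i/k\big).$$

Fix $Z$ and draw $b$ uniformly. Each $U_a$ is a sum of independent centered terms. These terms are at most $M=|r|_\infty$, and their variances sum to at most $V=|r|_2^2/k$. We may assume $M>0$.

For such sums, Bennett's inequality [25] states that $\log E_be^{tU_a}\le V(e^{tM}-1-tM)/M^2$ for $t>0$. Hence

$$E_b\max_aU_a\le\frac{\log k}t+\frac{V(e^{tM}-1-tM)}{tM^2}.\tag{16}$$

Use $e^u-1-u\le u^2/(2-2u/3)$ for $0\le u<3$ and optimize over $t$. This bounds the left side of (16) by $\sqrt{2V\log k}+(M/3)\log k$. Average over $Z$, choose a $b$ whose best-head gain is at most the average, and divide by $cm(1-1/k)$. This proves the first claim.

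For the second claim, take $t=\log k/(2M)$ and use $V\le mM^2/k$. Then (16) is at most $2M+2mM/(\sqrt k\log k)$. Conclude in the same way and let $k\to\infty$. ∎

#### A.1.7 Proof of Theorem 2

Let $H_1,H_2,\dots$ be the non-constant orthonormal Haar functions on $[0,1)$, in their usual order. Let $\Pi_i$ be the partition into $i+1$ dyadic intervals generated by $H_1,\dots,H_i$.

Take $X=(X_0,W)$ uniform on $[0,1)^2$. Independently draw $J\in\{0,1,\dots,\infty\}$ with $P(J\ge i)=\sigma_i$ for $i\ge1$. Let $S$ be uniform on the cell of $\Pi_J$ containing $X_0$, with $S=X_0$ if $J=\infty$. Then $S$ is uniform and $TH_i=\sigma_iH_i$, so the spectrum is the prescribed one.

Let $m\ge2$ be a power of two with $\sigma_{m-1}>0$. Let $A_i$ be the event that $X_0$ lies in the $i$-th dyadic interval of length $1/m$. The function $m\mathbf 1_{A_i}-1$ belongs to the span of $H_1,\dots,H_{m-1}$. It therefore equals $Tg_i$ for a centered $g_i$ with $\|g_i\|_2^2\le m/\sigma_{m-1}^2$.

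By (1), $E(r_i-1)^2\le m\varepsilon^2/\sigma_{m-1}^2$. Consequently

$$\frac{E|r|_2}m\le\frac1{\sqrt m}+\frac\varepsilon{\sigma_{m-1}},\qquad\frac{E|r|_\infty}m\le\frac1m+\frac\varepsilon{\sigma_{m-1}}.\tag{17}$$

The vector $r/m$ is the posterior distribution of the cell. So both left sides are at most one, and neither increases when the partition is refined.

If $\varepsilon=0$ and all $\sigma_i$ are positive, let $m\to\infty$. Lemma 5 then shows that all prices are infinite.

Otherwise, for $\beta\in\{1/2,1\}$, let $m_*$ be the least integer with $\sigma_{m_*}\le\varepsilon m_*^\beta$. Then $D_\beta\le2m_*^\beta$. If $m_*\ge2$, take a power of two $m$ with $m_*/2<m\le m_*$. We have $\sigma_{m-1}\ge\sigma_{m_*-1}>\varepsilon(m_*/2)^\beta$, and hence

$$m^{-\beta}+\frac\varepsilon{\sigma_{m-1}}\le\frac4{m_*^\beta}\le\frac8{D_\beta}.$$

If $m_*=1$, the bound $8/D_\beta$ exceeds one and holds trivially for the left sides of (17).

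Thus every sufficiently fine dyadic partition satisfies $E|r|_2/m\le8/D_{1/2}$ and $E|r|_\infty/m\le8/D_1$. Lemma 5 gives

$$\frac1{\mathrm{Price}_k}\le\frac{24\sqrt{\log k}+8\log k}{N_k}\le\frac{40\log k}{N_k},\qquad\frac1{\mathrm{Price}_\infty}\le\frac{16}{D_1}.\qquad∎$$

#### A.1.8 Proof of Theorem 3

Standardize $S$, and let $X_0=E[S\mid X]/\rho$. Choose a standardized linear function of $X$ uncorrelated with $X_0$. It is independent of $(X_0,S)$, and applying the normal distribution function to it gives the variable $W$ of Lemma 5.

For complex $\zeta$, put $e_\zeta(x)=e^{\zeta x-\zeta^2/2}$. Gaussian integration gives

$$Te_{\zeta/\rho}=e_\zeta(X_0),\qquad\|e_\zeta\|_2=e^{|\zeta|^2/2}.$$

The first identity shows that $T$ multiplies the Hermite polynomial of degree $m$ by $\rho^m$. So $\sigma_m=\rho^m$ and $D_\beta\asymp L^\beta$.

Let $m=\lfloor\rho^2L/2\rfloor$. If $m=0$, the lower bounds follow from $\mathrm{Price}_k\ge1$. Otherwise put $B=\sqrt m$, $t_i=i/B$, and

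$$A_i=\{t_i\le X_0<t_i+1/B\},\qquad1\le i\le m .$$

The Fejér kernel

$$F(u)=\int_{-B}^B\Big(1-\frac{|s|}B\Big)e^{\mathrm isu}\,ds=B\Big(\frac{\sin(Bu/2)}{Bu/2}\Big)^2$$

is non-negative, and it is at least $B/2$ for $|u|\le1/B$. Define $\psi_i(x)=e^{t_ix-t_i^2/2}F(x-t_i)$.

On $A_i$ we have $\psi_i(X_0)\ge\frac B2e^{t_i^2/2}$. Since $t_i\le B$, we also have $P(A_i)\ge e^{-t_i^2/2-3/2}/(B\sqrt{2\pi})$. Therefore

$$\frac{\mathbf 1_{A_i}}{P(A_i)}\le23\,\psi_i(X_0).\tag{18}$$

On the other hand,

$$\psi_i=\int_{-B}^B\Big(1-\frac{|s|}B\Big)e^{-s^2/2}\,e_{t_i+\mathrm is}\,ds .$$

Replace $e_{t_i+\mathrm is}$ by $e_{(t_i+\mathrm is)/\rho}$ in this integral. This gives a real function $g_i$ with $Tg_i=\psi_i(X_0)$. Since $|t_i+\mathrm is|^2\le2m$,

$$Eg_i(S)\le\sqrt{2\pi},\qquad\|g_i\|_2\le\sqrt{2\pi}\,e^{m/\rho^2}\le\sqrt{2\pi/\varepsilon}.$$

By (18), $r_i\le23\,E[g_i(S)\mid Z]$. By (1), each conditional expectation has standard deviation at most $\sqrt{2\pi\varepsilon}$. As $m\varepsilon\le1$,

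$$E|r|_\infty\le23\sqrt{2\pi}\,(1+\sqrt{m\varepsilon})\le116,\qquad E|r|_2\le116\sqrt m .$$

Lemma 5 and $m\asymp L$ complete the proof. ∎

#### A.1.9 Proof of Proposition 1

Let $Z$ be a function of $X$ with $HGR(Z,S)\le\varepsilon<\sigma_1$. Then $Z$ does not generate the $\sigma$-field of $X$ modulo null sets. So there is a non-zero $f$ with $|f|\le1$ and $E[f(X)\mid Z]=0$.

Take $Y\in\{\pm1\}$ with $E[Y\mid X]=f(X)$, under the 0-1 loss. Every head has gain zero. The predictor $\widehat Y\in\{\pm1\}$ with $E[\widehat Y\mid X]=\varepsilon f(X)$ is uniform and satisfies $|E[\widehat Y\mid S]|\le\varepsilon$. It is therefore $\varepsilon$-fair, and its gain is $\varepsilon\|f\|_2^2/2>0$. ∎

### A.2 Algorithm

**Sampling the path representation of a record $x$.**

1. With probability $1/2$, run the reference process of Section 5 and return its path.
2. Otherwise start from $h_0=1$, with $x$ not yet inserted. For $t=1,\dots,n$:
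   - If $x$ has already been inserted, draw $(z_t,\tau_t)$ from the reference transition law.
   - If not, then with probability $\alpha/(2n)$ insert it, by setting $z_t=x$ and drawing $\tau_t$ uniformly. In the remaining case, draw $(z_t,\tau_t)$ with probability proportional to $1+\Delta_t(x)$ times the reference transition law.
   - Update $h_t$ by (6).
3. Return $(z_t,\tau_t)_{t\le n}$, without revealing the branch or the insertion time.

This samples from (8). In step 2, the tilted measure has mass $\mathbb E_t(1+\Delta_t(x))=1-\alpha/(2n)$, so paths without insertion receive weight $h_n(x)$ relative to $\mathbb P$. Insertion at time $t$ contributes the $t$-th atom of (7), because

$$\frac{\alpha}{2n}\,h(x)\,\delta_x(dz)\,\mu(dx)=\pi_t(dz)\,\frac{\alpha h(z)}{p(z)}\,\delta_z(dx).$$
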